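# How Gaussian is the IV quantile process? Sharp coupling rates with and without overidentification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the instrumental variable quantile regression (IVQR) process can be coupled with its Gaussian limit, uniformly over a compact interval of interior quantile levels. The data are i.i.d., the dimensions are fixed, and the model is correctly specified and strongly identified. We assume bounded regressors, bounded instruments that include a constant, a bounded Lipschitz conditional density, and structural quantile functions with slopes bounded away from zero. Let $r_n=\log n/\sqrt n$. For exact GMM estimators, the smallest attainable coupling error has order $r_n$ in every such just-identified model and order $r_n^{1/3}$ in every such overidentified model. The Bahadur–Kiefer order $n^{-1/4}$ is therefore the right answer in neither case. Uniform confidence bands with known standard deviations have coverage error $O(r_n)$ under just identification. Under overidentification, they undercover by at least a multiple of $r_n^{1/3}$ for some coefficient and nominal level. Newton iterations with the same first order limit attain the rate $r_n$, up to the error in the estimated Jacobian and weights. No support restriction beyond boundedness and no Cramér condition is needed.

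**JEL Classification:** C21, C26.

**Keywords:** instrumental variable quantile regression, KMT coupling, exact estimators, overidentification, Newton iterations, uniform confidence bands.

## 1 Introduction

Uniform inference in the IVQR model of Chernozhukov and Hansen (2005, 2006) rests on a Gaussian approximation to the process $\tau\mapsto\sqrt n(\hat\theta(\tau)-\theta_0(\tau))$. Franguridi, Gafarov and Wüthrich (2020), henceforth FGW, started a small sample theory for these estimators. They apply the coupling of Komlós, Major and Tusnády (1975), henceforth KMT, to the sample moments. For just-identified models whose regressors point in finitely many directions, they linearize the normalized estimator at a given $\tau$ with a remainder of nearly $n^{-1/4}$.

That exponent cannot be improved, even for a sample quantile (Kiefer, 1967). But it measures the distance to one particular linear statistic, and leaves open how far the estimator is from being Gaussian. We answer this question for the whole quantile process. All results use Assumptions 1–3 below: bounded regressors and instruments, a Lipschitz density, strong identification, and strictly increasing structural quantiles. Results on GMM also require a weight matrix that converges at a nearly parametric rate (Assumption 4).

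**A Gaussian solution of the sample moment equations.** Theorem 1 constructs an exactly Gaussian curve that solves the estimating equations up to $O(\log n/n)$ at all quantile levels at once. The equations may be any Lipschitz, quantile-dependent combination of the instruments that identifies the parameter. Every consistent estimator that solves them to this accuracy is then within $O(r_n)$ of the same Gaussian process, whichever algorithm produced it (Theorem 2).

For sample quantiles, the rate $r_n$ is due to Csörgő and Révész (1978). The closest regression result is Portnoy (2012). For exogenous quantile regression under a Cramér-type condition on the design, he obtains the rate $n^{-a}$ for every $a<1/2$, and $(\log n)^{5/2}/\sqrt n$ for interpolants on a dyadic grid. His result is conditional on the design, whereas ours is unconditional. His proof starts from the finite sample density of the solution of a convex program, which has no known analog for IVQR. The couplings of Belloni et al. (2019) allow many regressors but pass through a linearization.

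**Exact rates for exact estimators.** For estimators that exactly minimize a GMM criterion, as in Chen and Lee (2018), we prove matching upper and lower bounds in each model (Theorems 3 and 4):

| Model | Best possible coupling error |
|---|---|
| Just-identified | $n^{-1/2}\log n$ |
| Overidentified | $n^{-1/6}(\log n)^{1/3}$ |

A single extra valid instrument thus replaces the error by its cube root. Theorem 5 shows that the loss also appears in the coverage of uniform bands. The mechanism is the cube root effect of Kim and Pollard (1990). Hong and Li (2024) found that effect at first order for misspecified non-smooth GMM. Here it limits the accuracy of the Gaussian approximation under correct specification.

**Method.** We sweep the sample with one Newton step per quantile level, a device that Chernozhukov, Fernández-Val and Melly (2022) use for computation. Fourier inversion of Wald's martingale along the sweep yields explicit transition kernels. An intertwining argument, in the spirit of Rogers and Pitman (1981) and Diaconis and Fill (1990), attaches a Markov chain with these kernels to the data. We then apply the dyadic scheme of KMT to that chain. Multivariate versions of the scheme for independent sums are due to Einmahl (1989) and Zaitsev (1998).

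**Outline.** Section 2 gives the setup. Section 3 presents the coupling, Section 4 treats exact estimators, and Section 5 discusses practice. The longer proofs are in the Appendix.

## 2 Setup and background

### 2.1 The IVQR model

We observe i.i.d. copies $(Y_i,W_i,Z_i)$, $i\le n$, of an outcome $Y$, regressors $W\in\mathbb R^k$ and instruments $Z\in\mathbb R^d$, with $d\ge k$ and joint law $P$. Let $\mathcal T$ be a compact interval of positive length in the interior of a compact interval $\mathcal T_0\subset(0,1)$. The model is
$$P(Y\le W^\top\theta_0(\tau)\mid Z)=\tau,\qquad \tau\in\mathcal T_0. \tag{1}$$
Let $g_\tau(\theta)\triangleq\mathbb E(1\{Y\le W^\top\theta\}-\tau)Z$, let $\hat g_\tau$ be its sample analog, and put $F_\tau\triangleq n\hat g_\tau$, $\mu\triangleq\mathbb EZ$ and $\Sigma\triangleq\mathbb EZZ^\top$. The following assumptions hold with some $c_0>0$.

**Assumption 1 (Regressors and instruments).** $W$ and $Z$ are bounded, the first coordinate of $Z$ equals 1, and $\Sigma$ is nonsingular.

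**Assumption 2 (Conditional density).** $Y$ has a uniformly bounded density $f(y\mid W,Z)$. It is Lipschitz in $y$, with a nonrandom constant, within distance $c_0$ of $\{W^\top\theta_0(\tau):\tau\in\mathcal T_0\}$.

Write $f_\tau\triangleq f(W^\top\theta_0(\tau)\mid W,Z)$ and $G(\tau)\triangleq\mathbb Ef_\tau ZW^\top$.

**Assumption 3 (Identification and monotonicity).** For all $\tau\in\mathcal T_0$:

1. $\theta_0(\tau)$ is the only zero of $g_\tau$ in a compact set $\Theta$ and is interior to $\Theta$, and $G(\tau)$ has rank $k$.
2. $\theta_0$ is continuously differentiable, and $W^\top\dot\theta_0(\tau)\ge c_0$ a.s.

Differentiating (1) gives
$$\mathbb E[f_\tau W^\top\dot\theta_0(\tau)\mid Z]=1,\qquad G(\tau)\dot\theta_0(\tau)=\mu. \tag{2}$$
Both $G$ and $\dot\theta_0$ are Lipschitz.

Fix a Lipschitz $k\times d$ matrix function $J$ on $\mathcal T_0$ with $JG=I_k$, and put $H\triangleq I_d-GJ$. If $d=k$, then $J=G^{-1}$ and $H=0$. A *bridge* is a continuous centered Gaussian process $\mathbb B$ with covariance $(\min(\tau,\tau')-\tau\tau')\Sigma$. A *coupling* is a joint law of the sample and a bridge. We study
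$$\mathcal D_n(\hat\theta,\mathbb B)\triangleq\sup_{\tau\in\mathcal T}\big|\sqrt n(\hat\theta(\tau)-\theta_0(\tau))-J(\tau)\mathbb B(\tau)\big|.$$
We write $\|\mathbb B\|\triangleq\sup_{\mathcal T}|\mathbb B|$. Constants $c,C$ do not depend on $n$, and $n$ is large. Estimators are selected so that the suprema below are measurable.

### 2.2 Complications due to endogeneity and overidentification

When $W\ne Z$, the sample moments are not the subgradient of a convex function. Their approximate roots can form a disconnected set, and the reported root depends on the solver. We therefore construct one random curve with a tractable law and show that all approximate roots lie near it.

Overidentification adds a second effect, which we describe heuristically here and prove in Section 4.2. At the minimum of the GMM criterion, $F_\tau$ still has size $\sqrt n$. Moving $\theta$ by $h/n$ costs about $|h|^2$ in the squared norm of $F_\tau$. It also adds noise of size $\sqrt{|h|}$ to $F_\tau$, which changes the criterion by about $\sqrt{n|h|}$. The two terms balance at $|h|\asymp n^{1/3}$, and the supremum over $\tau$ raises this to
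$$h_n\triangleq(n\log n)^{1/3}=\sqrt n\,r_n^{1/3}.$$

## 3 Gaussian coupling of IVQR estimators

### 3.1 A Gaussian solution of the sample moment equations

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\gamma>0$. There are a constant $C$ and, for each $n$, a coupling such that the Gaussian curve $\tilde\theta(\tau)\triangleq\theta_0(\tau)+J(\tau)\mathbb B(\tau)/\sqrt n$ satisfies*
$$\sup_{\tau\in\mathcal T}\big|\sqrt n\,\hat g_\tau(\tilde\theta(\tau))+H(\tau)\mathbb B(\tau)\big|\le Cr_n \tag{3}$$
*with probability $1-O(n^{-\gamma})$. Since $JH=0$, on this event $\sup_{\mathcal T}|J\hat g_\tau(\tilde\theta(\tau))|\le C\log n/n$.*

*Proof.* See Appendix A. ∎

### 3.2 Generic estimators and Newton iterations

Let $\nu_n(\theta)\triangleq\sum_iZ_i1\{Y_i\le W_i^\top\theta\}-n\mathbb EZ1\{Y\le W^\top\theta\}$.

**Lemma 1.** *Under Assumptions 1–3, with probability $1-O(n^{-\gamma})$, for all $\theta,\theta'\in\Theta$ and $s\in[0,1]$,*
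$$|\nu_n(\theta)|+\Big|\sum_iZ_i-n\mu\Big|\le C\sqrt{n\log n},\qquad \#\{i:|Y_i-W_i^\top\theta|\le s\}\le C(ns+\log n), \tag{4}$$
$$|\nu_n(\theta')-\nu_n(\theta)|\le C\big(\sqrt{n|\theta'-\theta|\log n}+\log n\big). \tag{5}$$

*Proof.* Apply Bernstein's inequality and a union bound on grids of mesh $1/n$. Moving $\theta$ to the nearest grid point changes only indicators with $|Y_i-W_i^\top\theta|\le C/n$, and the counting bound controls their number. ∎

We record two consequences on this event. First, let $\theta,\theta'$ lie within a small fixed distance $\epsilon_0$ of $\theta_0(\tau)$, and put $h=n(\theta'-\theta)$. Assumption 2 and (5) give
$$|F_\tau(\theta')-F_\tau(\theta)-G(\tau)h|\le C\big\{\sqrt{|h|\log n}+\log n+|h|\,(|\theta-\theta_0(\tau)|+|\theta'-\theta_0(\tau)|)\big\}. \tag{6}$$
Second, Assumption 3.1 and compactness give $|g_\tau(\theta)|\ge c|\theta-\theta_0(\tau)|$ on $\Theta$. Hence
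$$|\theta-\theta_0(\tau)|\le C\big(|\hat g_\tau(\theta)|+\sqrt{\log n/n}\big),\qquad\theta\in\Theta. \tag{7}$$
The *good event* is the event on which (3)–(5) hold and $\|\mathbb B\|\le C\sqrt{\log n}$. It has probability $1-O(n^{-\gamma})$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There is $\epsilon_0>0$ such that, on the good event, for all $\tau\in\mathcal T$ and $|\theta-\theta_0(\tau)|\le\epsilon_0$,*
$$\big|\sqrt n(\theta-\theta_0(\tau))-J(\tau)\mathbb B(\tau)\big|+\big|\sqrt n\,\hat g_\tau(\theta)+H(\tau)\mathbb B(\tau)\big|\le C\big(r_n+\sqrt n\,|J(\tau)\hat g_\tau(\theta)|\big).$$

*Proof.* Put $h=n(\theta-\tilde\theta(\tau))$ and apply $J$ to the expansion (6). For small $\epsilon_0$, this gives $|h|\le|JF_\tau(\theta)|+|h|/2+C\log n$, which bounds the first term. The second is then bounded by (3) and (6). ∎

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $\theta^{(0)}$ is uniformly consistent on $\mathcal T$, and that $\sup_{\mathcal T}|\hat J-J|=O_p(e_n)$ with $e_n\to0$. Let $\theta^{(j+1)}(\tau)=\theta^{(j)}(\tau)-\hat J(\tau)\hat g_\tau(\theta^{(j)}(\tau))$. Under the coupling of Theorem 1, for $j\ge\log_2n$,*
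$$\mathcal D_n(\theta^{(j)},\mathbb B)=O_p(r_n+e_n).$$
*If $d=k$, the term $e_n$ can be dropped.*

*Proof.* Put $h^{(j)}=n(\theta^{(j)}-\tilde\theta)$. With probability tending to one, (6) and induction give, for all $j$ and $\tau$,
$$|h^{(j+1)}|\le|h^{(j)}|/2+C\log n+|\hat J-J|\,|F_\tau(\tilde\theta)|.$$
By (3), $\sup_{\mathcal T}|F_\tau(\tilde\theta)|$ is $O_p(\sqrt n)$, and it is $O_p(\log n)$ if $d=k$. ∎

Zhu (2019) and FGW study such iterations at the accuracies $o_p(1)$ and nearly $n^{-1/4}$, respectively.

## 4 Sharp rates for exact estimators

An *exact GMM estimator* is any selection $\hat\theta(\tau)\in\arg\min_{\theta\in\Theta}\hat g_\tau(\theta)^\top\hat\Omega\,\hat g_\tau(\theta)$.

**Assumption 4 (Weights).** $\hat\Omega$ is symmetric and $P(|\hat\Omega-\Omega|>C\sqrt{\log n/n})=O(1/n)$, where $\Omega$ is nonrandom and positive definite.

This covers fixed weights and the efficient choice $\hat\Omega=(n^{-1}\sum_iZ_iZ_i^\top)^{-1}$. From now on $J=(G^\top\Omega G)^{-1}G^\top\Omega$, and $\mathbb B$ is the bridge of Theorem 1 with $\gamma=1$. The good event includes the bound on $\hat\Omega$. On it, comparing the criterion at $\hat\theta$ and $\tilde\theta$ and using (7) gives
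$$\sup_{\mathcal T}|\hat\theta-\theta_0|\le C\sqrt{\log n/n}. \tag{8}$$

### 4.1 Just-identified models

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $d=k$. Let $\hat\theta$ be an exact GMM estimator, or a minimizer over $\Theta$ of any fixed norm of $\hat g_\tau$. There are $c,C>0$ such that:*

*(i) $\mathcal D_n(\hat\theta,\mathbb B)\le Cr_n$ with probability $1-O(1/n)$.*

*(ii) For every sequence of couplings with bridges $\mathbb B'$, $P(\mathcal D_n(\hat\theta,\mathbb B')\ge cr_n)\to1$.*

*Proof.* Work on the good event. By (3) and (6), the map $\theta\mapsto\theta-G^{-1}\hat g_\tau(\theta)$ sends a ball of radius $C\log n/n$ around $\tilde\theta(\tau)$ into itself. By Kakutani's theorem, there is a point $\theta^*$ such that $0$ is a convex combination of values that $\hat g_\tau$ takes arbitrarily near $\theta^*$. These values differ from $\hat g_\tau(\theta^*)$ only through observations with $Y_i=W_i^\top\theta^*$. Because $Y$ has a conditional density, a.s. no $\theta$ fits more than $k$ observations exactly. Thus $|F_\tau(\theta^*)|\le C$, and so
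$$\sup_{\mathcal T}|F_\tau(\hat\theta(\tau))|\le C. \tag{9}$$
Part (i) follows from (8), (9) and Theorem 2.

For (ii), let $M$ be a large constant. By Lemma B.1, with probability tending to one, the first coordinate of $nG(\tau)(\hat\theta(\tau)-\theta_0(\tau))$ increases by $(\sqrt{2M}+\frac12+o(1))\log n$ over some interval of length $M\log n/n$. The first coordinate of $\mathbb B'$ is a standard Brownian bridge. By Lévy's modulus of continuity, $\sqrt n$ times its largest increment over such intervals is at most $(\sqrt{2M}+o_p(1))\log n$. The two processes therefore differ by at least $(\frac14-o_p(1))\log n$ at one endpoint. ∎

### 4.2 Overidentified models

For $p\in\mathbb R^d$ and $e\in\mathbb R^k$, define
$$D(\tau,p,e)\triangleq\mathbb E\big[f_\tau\,(p^\top Z)^2\,(W^\top(G^\top\Omega G)^{-1}e)^2\big],\qquad p(\tau)\triangleq-\Omega H(\tau)\mathbb B(\tau).$$
By (2) and Assumption 3.2,
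$$D(\tau,p,G^\top\Omega G\dot\theta_0(\tau))\ge c_0\,p^\top\Sigma p. \tag{10}$$

**Theorem 4.** *Suppose that Assumptions 1–4 hold, $d>k$, and $\hat\theta$ is an exact GMM estimator.*

*(i) $\mathcal D_n(\hat\theta,\mathbb B)\le C(1+\|\mathbb B\|)\,r_n^{1/3}$ with probability $1-O(1/n)$.*

*(ii) For every $\eta>0$ there is $c>0$ such that, for every sequence of couplings with bridges $\mathbb B'$,*
$$\liminf_nP\big(\mathcal D_n(\hat\theta,\mathbb B')\ge c\,r_n^{1/3}\big)\ge1-\eta.$$

*Proof.* (i) Work on the good event. Put $\tilde F=F_\tau(\tilde\theta(\tau))$ and $h=n(\hat\theta(\tau)-\tilde\theta(\tau))$. We may assume $|h|\ge h_n$. By (6) and (8), $F_\tau(\hat\theta)=\tilde F+Gh+\varepsilon$ with $|\varepsilon|\le C\sqrt{|h|\log n}$. Since $G^\top\Omega H=0$, (3) and Assumption 4 give
$$|G^\top\hat\Omega\tilde F|\le C\log n,\qquad|\tilde F|\le C\sqrt n(1+\|\mathbb B\|). \tag{11}$$
Optimality of $\hat\theta$ implies
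$$0\ge(Gh+\varepsilon)^\top\hat\Omega(Gh+\varepsilon+2\tilde F)\ge c|h|^2-C(1+\|\mathbb B\|)\sqrt{n|h|\log n}.$$
Hence $|h|\le C(1+\|\mathbb B\|)h_n$.

(ii) Fix $\tau_*\in\mathcal T$ and put $e=(G^\top\Omega G\dot\theta_0)(\tau_*)$. Since $H$ has rank $d-k\ge1$, we have $p(\tau_*)\ne0$ a.s. By (10), there is $M$ such that $\|\mathbb B\|\le M$ and $D(\tau_*,p(\tau_*),e)\ge1/M$ with probability at least $1-\eta$.

On this event, apart from a set of vanishing probability, Lemma B.3 shows that $\sqrt n\,e^\top(\hat\theta-\tilde\theta)$ oscillates by at least $c\,r_n^{1/3}$ on $\{\tau\in\mathcal T:|\tau-\tau_*|\le n^{-1/2}\}$. On that interval, $J\mathbb B$ and $J\mathbb B'$ oscillate by only $O_p(n^{-1/4})=o_p(r_n^{1/3})$. The claim follows. ∎

### 4.3 Uniform confidence bands

For $e\ne0$, let $s_e^2(\tau)\triangleq\operatorname{Var}(e^\top J(\tau)\mathbb B(\tau))$ and
$$\hat T_e\triangleq\sup_{\mathcal T}\frac{\sqrt n\,|e^\top(\hat\theta-\theta_0)|}{s_e},\qquad T_e\triangleq\sup_{\mathcal T}\frac{|e^\top J\mathbb B|}{s_e}.$$
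The band $e^\top\hat\theta\pm xs_e/\sqrt n$ has coverage $P(\hat T_e\le x)$ and nominal level $P(T_e\le x)$.

**Theorem 5.** *Suppose that Assumptions 1–4 hold and $\hat\theta$ is an exact GMM estimator.*

*(i) If $d=k$, then $\sup_x|P(\hat T_e\le x)-P(T_e\le x)|\le Cr_n$.*

*(ii) If $d>k$, then for every $e$ outside a proper linear subspace there is $c>0$ such that, for large $n$,*
$$\sup_x\{P(T_e\le x)-P(\hat T_e\le x)\}\ge c\,r_n^{1/3}.$$
*In particular, this holds for at least one coordinate vector $e$.*

*Proof.* For the supremum of the absolute value of a centered, unit-variance Gaussian process, $P(|T_e-x|\le s)\le4s(1+\mathbb ET_e)$ (Chernozhukov, Chetverikov and Kato, 2014). With Theorem 3(i), this proves (i).

For (ii), fix $\bar\tau\in\mathcal T$ and $\bar p\ne0$ with $G(\bar\tau)^\top\bar p=0$. By (10), the quadratic form $D(\bar\tau,\bar p,\cdot)$ vanishes only on a proper subspace. Take $e$ outside it.

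Let $\tau_*$ attain $T_e$, and put $\Xi_n=(\hat T_e-T_e)/r_n^{1/3}$. Apply Lemma B.3 with the sign of $e^\top J\mathbb B(\tau_*)$. For every $M$, on $\{\|\mathbb B\|\le M\}$,
$$\Xi_n\ge\epsilon_M\,D(\tau_*,p(\tau_*),e)/s_e(\tau_*)-o_p(1). \tag{12}$$
So the negative part of $\Xi_n$ tends to zero in probability. On the good event, $|\Xi_n|\le C(1+\|\mathbb B\|)$ by Theorem 4(i).

Now consider the path $\tau\mapsto G(\tau)e\,s_e(\tau)(1-|\tau-\bar\tau|)-H(\tau)\Omega^{-1}\bar p$. If $\mathbb B$ equaled this path, the maximizer would be uniquely $\bar\tau$ and $p(\bar\tau)$ would be $\bar p$. Every uniform neighborhood of the path has positive probability. By (12), the event $\{\Xi_n\ge c,\ T_e\le C\}$ therefore has probability bounded away from zero.

Together these facts give $\mathbb E(\arctan\hat T_e-\arctan T_e)\ge c\,r_n^{1/3}$. The left side equals $\int_0^\infty\{P(T_e\le x)-P(\hat T_e\le x)\}(1+x^2)^{-1}dx$. ∎

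## 5 Implications for empirical practice

In just-identified models, the choice of solver does not affect the order of the Gaussian approximation error established here. For a consistent estimator, it suffices to check that the sample moments are $O(\log n/n)$ uniformly in $\tau$.

In overidentified models, exact minimization of the GMM criterion is costly by this measure, and Newton iterations with a fixed Jacobian estimate do better. By (6) and (8), finite differences of $\hat g_\tau$ at $\hat\theta(\tau)$ with step $(\log n/n)^{1/3}$ estimate $G$ uniformly at that same rate. Corollary 1 then gives a feasible estimator with the same limit as GMM and coupling error $O_p((\log n/n)^{1/3})$. This is roughly the square of the best error available for exact GMM.

Two limits of these results deserve mention. Theorem 5 uses the true standard deviations, so the error from estimating them is additional. The lower bounds concern the full interval $\mathcal T$, and make no claim about a single quantile or a coarse grid.

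## References

Belloni, A., V. Chernozhukov, D. Chetverikov and I. Fernández-Val (2019): "Conditional quantile processes based on series or many regressors," *Journal of Econometrics*, 213.

Chen, L.-Y. and S. Lee (2018): "Exact computation of GMM estimators for instrumental variable quantile regression models," *Journal of Applied Econometrics*, 33.

Chernozhukov, V., D. Chetverikov and K. Kato (2014): "Anti-concentration and honest, adaptive confidence bands," *Annals of Statistics*, 42.

Chernozhukov, V., I. Fernández-Val and B. Melly (2022): "Fast algorithms for the quantile regression process," *Empirical Economics*, 62.

Chernozhukov, V. and C. Hansen (2005): "An IV model of quantile treatment effects," *Econometrica*, 73.

Chernozhukov, V. and C. Hansen (2006): "Instrumental quantile regression inference for structural and treatment effect models," *Journal of Econometrics*, 132.

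Csörgő, M. and P. Révész (1978): "Strong approximations of the quantile process," *Annals of Statistics*, 6.

Diaconis, P. and J. A. Fill (1990): "Strong stationary times via a new form of duality," *Annals of Probability*, 18.

Einmahl, U. (1989): "Extensions of results of Komlós, Major, and Tusnády to the multivariate case," *Journal of Multivariate Analysis*, 28.

Erdős, P. and A. Rényi (1970): "On a new law of large numbers," *Journal d'Analyse Mathématique*, 23.

Franguridi, G., B. Gafarov and K. Wüthrich (2020): "Conditional quantile estimators: A small sample theory," arXiv:2011.03073, November 2020 version.

Hong, H. and J. Li (2024): "Rate-adaptive bootstrap for possibly misspecified GMM," *Econometric Theory*.

Huggins, J. H. and J. Zou (2017): "Quantifying the accuracy of approximate diffusions and Markov chains," *AISTATS*.

Kiefer, J. (1967): "On Bahadur's representation of sample quantiles," *Annals of Mathematical Statistics*, 38.

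Kim, J. and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18.

Komlós, J., P. Major and G. Tusnády (1975): "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32.

Portnoy, S. (2012): "Nearly root-n approximation for regression quantile processes," *Annals of Statistics*, 40.

Rogers, L. C. G. and J. W. Pitman (1981): "Markov functions," *Annals of Probability*, 9.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

Zaitsev, A. Yu. (1998): "Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments," *ESAIM: Probability and Statistics*, 2.

Zhu, Y. (2019): "Learning non-smooth models: instrumental variable quantile regressions and related problems," arXiv:1805.06855.

# Appendix

## A Gaussian coupling, proofs

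### A.1 Proof of Theorem 1

The proof has seven steps and uses the lemmas in Section A.2.

Let $K$ be a large constant and put $\rho\triangleq K\log n$. Choose $L\in[K^3\log n,2K^3\log n)$ so that $n|\mathcal T|/L$ is a power of two. Let $u_1<\dots<u_N$ be the grid of mesh $L/n$ spanning $\mathcal T$, and put $u_0=0$ and $u_{N+1}=1$.

In Steps 1–6 and Lemma A.1, **constants do not depend on $K$**, and statements hold for large $K$ and $n\ge n_0(K)$. A quantity is *negligible* if it is at most $n^{C-cK}$ in absolute value. This property survives multiplication by $n^C$.

**Step 1 (Poissonization).** Let $T=\sum_iZ_i+\varepsilon_T$, where $\varepsilon_T$ is independent of the sample, has first coordinate zero, and has i.i.d. $N(0,L)$ remaining coordinates. With probability $1-O(n^{-\gamma})$, we have $|\varepsilon_T|\le L$ and $|T/n-\mu|\le C\sqrt{\log n/n}$. We construct the coupling conditionally on $T=t$, where
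$$m\triangleq t/n-\mu,\qquad|m|\le C\sqrt{\log n/n}.$$
All constructions are measurable in $t$. For other values of $t$, take an independent bridge.

Let the observations now form a Poisson process with intensity $nP$. Introduce an event $\mathcal E$ whose probability given the data is zero unless there are $n$ points. If there are $n$ points, this probability is the $N(0,LI_{d-1})$ density at the last $d-1$ coordinates of $t-\sum_iZ_i$, which is at most one. Given $\mathcal E$, the Poisson sample has the law of the original sample given $T=t$.

**Step 2 (sets with affine probabilities).** Fix a compact interval $\mathcal T_1$ with $\mathcal T\subset\operatorname{int}\mathcal T_1$ and $\mathcal T_1\subset\operatorname{int}\mathcal T_0$. Let $\beta_Z(\tau)\triangleq\mathbb E[f_\tau W\mid Z]$, which is bounded and Lipschitz in $\tau$. For $\tau\in\mathcal T_1$ and $x\in\mathbb R^d$ with $|x|\le\sqrt{n\rho}$, put $\delta=J(\tau)x/n$. By (1),
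$$P(Y\le W^\top(\theta_0(\sigma)+\delta)\mid Z)=\sigma+\beta_Z(\sigma)^\top\delta+O(|\delta|^2).$$
By continuity, there is a smallest $\sigma=\sigma_Z(\tau,x)$ at which the left side equals $\tau+\beta_Z(\tau)^\top\delta$. It satisfies $|\sigma-\tau|\le C\rho/n$. Define
$$A(\tau,x)\triangleq\{Y\le W^\top(\theta_0(\sigma_Z(\tau,x))+\delta)\},\qquad S(\tau,x)\triangleq\sum_{i\in A(\tau,x)}Z_i+H(\tau)x,$$
where the sum runs over the observations in the set. For complex $\lambda$, the Poisson exponential formula gives
$$\mathbb Ee^{\lambda^\top S(\tau,x)}=\exp\{n\tau b(\lambda)+a_\tau(\lambda)^\top x\}, \tag{A.1}$$
where
$$b(\lambda)\triangleq\mathbb E(e^{\lambda^\top Z}-1),\qquad a_\tau(\lambda)\triangleq\lambda+J(\tau)^\top\mathbb E[(e^{\lambda^\top Z}-1-\lambda^\top Z)\beta_Z(\tau)].$$
In particular, $\mathbb ES(\tau,x)=n\tau\mu+x$. Put $a_0(\lambda)=a_1(\lambda)=\lambda$. For $\tau,\tau'\in\mathcal T_1\cup\{0,1\}$ and $|\lambda|\le1$,
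$$|a_\tau(\lambda)-\lambda|\le C|\lambda|^2,\qquad|a_\tau(\lambda)-a_{\tau'}(\lambda)|\le C|\tau-\tau'||\lambda|^2. \tag{A.2}$$
So each $a_\tau$ has a holomorphic inverse on a fixed neighborhood of zero.

The sets are nested along slowly moving paths. If $\ell=n(\tau'-\tau)\ge L$ and $|x'-x|\le c\ell$ with $c$ small, then
$$A(\tau,x)\subset A(\tau',x'). \tag{A.3}$$
Indeed, $n(\sigma'-\sigma)\ge\ell-C\rho\ge\ell/2$, while $n|\delta'-\delta|\le(Cc+o(1))\ell$. Assumption 3.2 then gives (A.3).

**Step 3 (a Newton sweep).** Let $\tau_1<\tau_2<\cdots$ list the levels $u_1-2^jL/n$, $j\ge0$, that lie in $\mathcal T_1$, followed by $u_1,\dots,u_N$. Put $\tau_0=0$ and $\ell_i=n(\tau_i-\tau_{i-1})$. Then $L\le\ell_i\le C\ell_{i+1}$.

Start from $x_0=x_1=0$ and $S_0=0$. At step $i$, reveal the observations in $A_i=A(\tau_i,x_i)$, and put
$$S_i=S(\tau_i,x_i),\qquad R_i=S_i-\tau_it,\qquad x_{i+1}=x_i-R_i.$$
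*Stop* if $|R_i|>\sqrt{\ell_i\rho}$ or $|x_{i+1}|>\sqrt{n\rho}$.

If we do not stop, then $|R_i|\le C\ell_{i+1}/K$, so $A_i\subset A_{i+1}$ by (A.3). The set $A_{i+1}$ is determined by the revealed observations. By induction, the unrevealed observations form a Poisson process on the complement of $A_i$.

For a *state* $\xi=(\tau,x,s)$, define
$$M_\lambda(\xi)\triangleq\exp\{\lambda^\top s-n\tau b(\lambda)-a_\tau(\lambda)^\top x\}.$$
By the calculation behind (A.1), $M_\lambda(\tau_i,x_i,S_i)$ is a martingale when the state is frozen at a stop. It remains one if we append the terminal state $(1,0,\sum_iZ_i)$.

Let $\eta_i=S_i-S_{i-1}-\ell_i\mu-(x_i-x_{i-1})$. Given the past, $\eta_i$ is centered compound Poisson, with bounded jumps and total intensity at most $C\ell_i$. Up to and including a stop,
$$R_i=\eta_i-\ell_im,\qquad x_{i+1}=n\tau_im-\sum_{j\le i}\eta_j,\qquad\mathbb E[e^{v^\top\eta_i}\mid\text{past}]\le e^{C\ell_i|v|^2}\quad(|v|\le1). \tag{A.4}$$
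Exponential Chebyshev inequalities show that a stop has probability at most $Cne^{-c\rho}$, which is negligible.

**Step 4 (transition kernels).** Write $[\tau,x]\triangleq(\tau,x,\tau t)$. Fix a small $r_0>0$. For $\xi=(\tau,x,s)$ and $\tau'>\tau$, define
$$q(\xi;\tau',x')\triangleq\frac1{(2\pi)^d}\int_{[-r_0,r_0]^d}\frac{M_\lambda(\xi)}{M_\lambda([\tau',x'])}\,\chi_{\tau'}(\omega)\,d\omega,\qquad\lambda=a_{\tau'}^{-1}(\mathrm i\omega).$$
Here $\chi_{\tau'}=1$ for $\tau'<1$, and $\chi_1(\omega)=\exp(-\frac L2\sum_{j\ge2}\omega_j^2)$. The function $q$ is real by conjugate symmetry. As a function of the state, it is a martingale along the sweep.

Put $\ell=n(\tau'-\tau)$, $R=s-\tau t$ and $y=x'-(x-R+\ell m)$. The integrand equals $\exp\{\zeta^\top y+\Psi(\zeta)\}$ at $\zeta=\mathrm i\omega$, where, with $\lambda=a_{\tau'}^{-1}(\zeta)$,
$$\Psi(\zeta)=\ell(b(\lambda)-\lambda^\top\mu)+(\lambda-\zeta)^\top(R-\ell m)+(\zeta-a_\tau(\lambda))^\top x+1\{\tau'=1\}\tfrac L2\textstyle\sum_{j\ge2}\zeta_j^2. \tag{A.5}$$
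Call $(\xi,\tau')$ *admissible* if $\ell\ge L$, $|R|\le\sqrt{L\rho}$ and $|x|\le n^{2/3}$. Its *window* is $\{x':|y|_\infty\le\sqrt{\ell\rho}\}$. By Lemma A.1, $q$ is positive on the window and negligible off it. For $\tau'<1$, let $\bar q$ be $q$ restricted to the window and normalized to a probability density. Then $\bar q-q$ is uniformly negligible.

If the sweep is in state $\xi$ and has not stopped, Fourier inversion on $\mathbb Z\times\mathbb R^{d-1}$ and the martingale property give
$$P(\mathcal E\mid\text{past})=\frac1{(2\pi)^d}\int_{[-\pi,\pi]\times\mathbb R^{d-1}}\frac{M_{\mathrm i\omega}(\xi)}{M_{\mathrm i\omega}([1,0])}\chi_1(\omega)\,d\omega=q(\xi;1,0)+\text{negligible}. \tag{A.6}$$
For the last equality, note that the ratio is a conditional characteristic function. The region where $|(\omega_2,\dots,\omega_d)|$ exceeds a small constant is negligible because of $\chi_1$. In the rest of the complement of the cube, $r_0\le|\omega_1|\le\pi$, so $1-\cos(\omega^\top Z)\ge c$. The unrevealed intensity is at least $cn$, so the ratio there is at most $e^{-cn}$ in modulus.

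At the initial state, (A.6) and Lemma A.1(b) give
$$P(\mathcal E)=(1+\text{negligible})\,q([0,0];1,0)\ge n^{-C}. \tag{A.7}$$

**Step 5 (a Markov chain attached to the data).** For $1\le j\le N$, let $\mathcal G_j$ and $\xi_j$ be the information and the state of the sweep at level $u_j-L/n$. Let $\mathcal G_0$ be trivial and $\xi_0=[0,0]$. Let $\mathcal G_{N+1}$ be generated by the data and $\mathcal E$. Define random probability measures
$$\pi_0=\delta_0,\qquad\pi_j=\bar q(\xi_j;u_j,\cdot)\quad(1\le j\le N),\qquad\pi_{N+1}=\delta_{1_{\mathcal E}}.$$
For $1\le j\le N$, replace $\pi_j$ by a point mass at a cemetery state if the sweep has stopped by level $u_j-L/n$. Define nonrandom kernels
$$Q_j(x,\cdot)=\bar q([u_j,x];u_{j+1},\cdot)\quad(j<N),\qquad Q_N(x,\{1\})=1-Q_N(x,\{0\})=q([u_N,x];1,0)_+.$$
The last quantity is at most $(r_0/\pi)^d<1$. Inadmissible points and the cemetery are sent to the cemetery, or to $0$ by $Q_N$. We claim that
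$$\mathbb E\,\big\|\mathbb E[\pi_{j+1}\mid\mathcal G_j]-\pi_jQ_j\big\|_{TV}\ \text{ is negligible for }0\le j\le N. \tag{A.8}$$
For $j=N$, this follows from (A.6) and Lemma A.1(c).

Let $j<N$ and suppose the sweep has not yet stopped. By Lemma A.1, $\pi_jQ_j$ has density $q(\xi_j;u_{j+1},\cdot)$ up to a negligible error. By the martingale property,
$$q(\xi_j;u_{j+1},x')=\mathbb E[q(\xi_{j+1};u_{j+1},x')\mid\mathcal G_j].$$
If no stop occurs, the function inside the expectation is negligibly different from the density of $\pi_{j+1}$.

It remains to bound the contribution of a stop at an intervening step $i$. There $\ell=n(u_{j+1}-\tau_i)\ge c\ell_i$. By (A.5), and by (A.13) below applied with $R=0$, the integrand of $q$ has modulus at most $\exp\{-c_1\ell|\omega|^2+\operatorname{Re}\lambda^\top R_i\}$. Since $|\operatorname{Re}\lambda|\le C|\omega|^2$, (A.4) bounds its second moment by one when $r_0$ is small. By Cauchy–Schwarz and Step 3, stops contribute negligibly in expectation, for each $x'$. Apart from the cemetery, both measures in (A.8) live on $|x'|\le n$. Integrating over this ball proves (A.8).

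Lemma A.2 now supplies $X_0,\dots,X_{N+1}$ with conditional laws $\pi_j$ given $\mathcal G_j$. Their joint law is negligibly far from that of the chain with kernels $Q_j$. In particular, $X_{N+1}=1_{\mathcal E}$. Absent a stop, $X_j$ lies in the window of $\pi_j$, so
$$|X_j-x(\xi_j)|\le C\sqrt{L\rho}\le L,\qquad1\le j\le N, \tag{A.9}$$
where $x(\xi_j)$ is the second component of $\xi_j$.

Condition on $\mathcal E$. By (A.7), a stop still has negligible probability, and the law of $(X_1,\dots,X_N)$ is negligibly far in total variation from the measure $\mathbb M$ with density
$$P(\mathcal E)^{-1}\,Q_N(X_N,\{1\})\prod_{j=0}^{N-1}\bar q([u_j,X_j];u_{j+1},X_{j+1}). \tag{A.10}$$

**Step 6 (dyadic coupling).** We construct a vector $X^*$ that is close to a bridge and has nearly the law $\mathbb M$. Form a binary tree of intervals by splitting $[0,1]$ at $u_1$, then $[u_1,1]$ at $u_N$, and then bisecting $\mathcal T$ down to the grid. Sibling intervals have comparable lengths. Put $X^*(0)=X^*(1)=0$ and proceed from the root.

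Consider a node $I=[\tau,\tau'']$ with split point $\tau'$ and known endpoint values $x,x''$. Put $\ell'=n(\tau'-\tau)$, $\ell''=n(\tau''-\tau')$ and $\ell_I=\ell'+\ell''$. We will set $X^*(\tau')=x'(V_I)$, where
$$x'(v)\triangleq x+\frac{\ell'}{\ell_I}(x''-x)+\Big(\frac{\ell'\ell''}{\ell_I}\Big)^{1/2}\Sigma^{1/2}v.$$
With independent standard normal vectors in place of the $V_I$, this recursion is Lévy's construction of $\sqrt n\,\mathbb B$.

Call $I$ *regular* if $\sum|V_{I'}|^2\le D_0\log n$, where the sum runs over its strict ancestors. The constant $D_0$ is chosen below and depends only on $d$ and $\gamma$. Put $s_I=(x''-x)/\sqrt{\ell_I}$. Each child of $I$ satisfies $|s_{\rm child}|\le(1-c)|s_I|+C|V_I|$. So at a regular node, the sum of $|s|^2$ over $I$ and its ancestors is at most $C\log n$. Also $|x|\le C\sqrt{n\log n}$ there.

Let $I$ be regular and put $\varrho=c_2\sqrt\rho$, with $c_2$ a small constant. For $|v|\le2\varrho$, both factors of
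$$q([\tau,x];\tau',x'(v))\;q([\tau',x'(v)];\tau'',x'') \tag{A.11}$$
are evaluated inside their windows. By Lemma A.1(b) and the Gaussian bridge factorization, (A.11) is proportional to $\exp\{-|v|^2/2+U_0(v)\}$, where
$$|\nabla U_0(v)|\le C\ell_I^{-1/2}(\alpha_I+|v|^2),\qquad\alpha_I\triangleq1+|s_I|^2+\rho\ell_I/n.$$
Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $U(v)=U_0(\psi(|v|/\varrho)v)$. Given all earlier nodes, draw $(V_I,\Gamma_I)$ from the coupling of Lemma A.3 for this $U$. At an irregular node, let $V_I=\Gamma_I$ be standard normal. The $\Gamma_I$ are then i.i.d. standard normal. They define $\mathbb B$ on the grid, and we complete $\mathbb B$ by independent Brownian interpolation.

*Regularity.* Lemma A.3 gives $|V_I-\Gamma_I|\le\Delta_I\triangleq C\rho/\sqrt{\ell_I}$. Along any branch, $\sum\Delta_I^2\le C\rho^2/L\le\log n$. Also, $\sum|\Gamma_I|^2$ is chi-squared with $O(\log n)$ degrees of freedom. We can thus choose $D_0$ so that all nodes, including the leaves, are regular with probability $1-O(n^{-\gamma})$.

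*Distance to the bridge.* At a regular node, Lemma A.3 and $|V_I|^2\le2|\Gamma_I|^2+2\Delta_I^2$ give, for small $c$,
$$\mathbb E\big[e^{c\sqrt{\ell_I}|V_I-\Gamma_I|}\mid\text{earlier nodes}\big]\le e^{C(\alpha_I+\Delta_I^2)}.$$
Over the regular nodes of a branch, $\sum(\alpha_I+\Delta_I^2)\le C\rho$ surely. Hence $\mathbb E\exp\{c\sum\sqrt{\ell_I}|V_I-\Gamma_I|\}\le e^{C\rho}$ for each branch. The recursion is linear, and the error at a grid point is at most $C$ times one such branch sum. By a union bound,
$$\max_j|X^*(u_j)-\sqrt n\,\mathbb B(u_j)|\le C\rho\quad\text{with probability }1-O(n^{-\gamma}). \tag{A.12}$$

*Law of $X^*$.* Let $I$ be regular. The part of the first window with $|v|>\varrho$ contributes negligibly to the integral of (A.11) in $x'$, by Lemma A.1(a). By Lemma A.1(c), the integral over $|v|\le\varrho$ is therefore $q([\tau,x];\tau'',x'')$ up to a negligible error. This kernel value is at least $n^{-C}$, by Lemma A.1(b).

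So on $|v|\le\varrho$, the conditional density of $X^*(\tau')$ is at most $1+\text{negligible}$ times the ratio of (A.11) to $q([\tau,x];\tau'',x'')$. When all nodes are regular, every $|V_I|$ is at most $\varrho$, and the product of these ratios telescopes. By (A.7), the density of $X^*$ on that set is at most $1+\text{negligible}$ times (A.10). Since $\mathbb M$ has mass $1+\text{negligible}$, the law of $X^*$ is within $O(n^{-\gamma})$ plus a negligible quantity of $\mathbb M$.

**Step 7 (conclusion).** Fix $K$ so large that all negligible quantities above are $O(n^{-\gamma})$. Couple $X$ and $X^*$ maximally, and glue on the data and $\mathbb B$ through their conditional laws. All bounds are uniform in $t$, so we may integrate over $T$.

By (A.9), (A.12) and the Brownian modulus of continuity, with probability $1-O(n^{-\gamma})$,
$$|x(\xi_j)-\sqrt n\,\mathbb B(\tau)|\le CL\quad\text{whenever }\tau\in\mathcal T,\ |\tau-u_j|\le L/n.$$
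The threshold for $Y$ that defines the set revealed at $\xi_j$ is then within $CL/n$ of $W^\top\tilde\theta(\tau)$. By the counting bound in (4) and the bound $|R|\le L$ at $\xi_j$,
$$\sum_iZ_i1\{Y_i\le W_i^\top\tilde\theta(\tau)\}=\tau T-\sqrt n\,H(\tau)\mathbb B(\tau)+O(L).$$
Since $T=\sum_iZ_i+O(L)$ and $L=O(\log n)$, this is (3). ∎

### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $(\xi,\tau')$ be admissible and put $\kappa=|R|/\ell+|m|+(|x|+L)/n$. If $r_0$ is small, the following hold for $q=q(\xi;\tau',x')$.*

*(a) For each fixed $c'>0$, $q$ is uniformly negligible on $|y|\ge c'\sqrt{\ell\rho}$.*

*(b) On the window, $q\ge c\,\ell^{-d/2}e^{-C|y|^2/\ell}$. If $\xi=[\tau,x]$ and $\phi_{\ell\Sigma}$ is the $N(0,\ell\Sigma)$ density, then on the window*
$$\Big|\nabla_{(x,x')}\log\frac q{\phi_{\ell\Sigma}(y)}\Big|\le\frac C\ell\Big(1+\frac{|y|^2}\ell+\ell\kappa^2\Big).$$

*(c) If $\tau'<1$, the integral of $q$ over the window is $1+\text{negligible}$. If also $|x|\le n^{3/5}$ and $n(\tau''-\tau')\ge L$, then uniformly in $x''$,*
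$$\int_{\rm window}q(\xi;\tau',x')\,q([\tau',x'];\tau'',x'')\,dx'=q(\xi;\tau'',x'')+\text{negligible}.$$

*Proof.* By (A.2) and (A.5), on a fixed complex neighborhood of zero,
$$|\Psi(\zeta)-\ell\zeta^\top\Sigma\zeta/2|\le C\ell|\zeta|^2(|\zeta|+\kappa),\qquad|\nabla_x\Psi(\zeta)|\le C(\ell/n)|\zeta|^2.$$
Admissibility gives $\kappa\le1/K+o(1)$. So, for constants $c_1,C_1$ depending only on $\Sigma$,
$$\operatorname{Re}\Psi(\alpha+\mathrm i\omega)\le C_1\ell|\alpha|^2-c_1\ell|\omega|^2,\qquad\alpha,\omega\in[-r_0,r_0]^d. \tag{A.13}$$
Write $w=\sqrt{\ell\rho}$, and note that $w/\ell\le1/K$.

(a) Some coordinate satisfies $|y_j|\ge c''w$, where $c''=c'/\sqrt d$. Shift the contour in $\zeta_j$ to real part $-\operatorname{sign}(y_j)c''w/(2C_1\ell)$. By (A.13), the integrand is at most $e^{-c\rho}$ on the shifted segment and at most $e^{-c_1\ell r_0^2}$ on the two connecting segments.

(b) Cauchy's estimates give $\nabla^2\Psi=\ell(\Sigma+O(|\zeta|+\kappa))$ and $\nabla^3\Psi=O(\ell)$. Hence $y+\nabla\Psi(\zeta_*)=0$ has a real solution with $|\zeta_*|\le C|y|/\ell$ and
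$$\zeta_*=-(\ell\Sigma)^{-1}y+O(|y|^2/\ell^2+\kappa|y|/\ell).$$
Shift the contour to $\zeta_*+\mathrm i\omega$, one coordinate at a time. The connecting faces contribute at most $Ce^{C\rho-c_1\ell r_0^2}\le e^{-c\ell}$. On the new contour, the integrand is
$$e^{\Phi_*}\exp\{-\tfrac12\omega^\top\nabla^2\Psi(\zeta_*)\omega+O(\ell|\omega|^3)\},$$
where $\Phi_*$ is real and $|\Phi_*|\le C|y|^2/\ell$. The second factor differs from its Gaussian part by at most $C\ell|\omega|^3e^{-c\ell|\omega|^2}$. Thus $q\asymp\ell^{-d/2}e^{\Phi_*}$, which gives the lower bound.

Inserting a factor $\omega$ in the integral gives $O(q/\ell)$, because the Gaussian part integrates to zero. Inserting a factor bounded by $|\omega|^2$ also gives $O(q/\ell)$. Differentiate under the integral before shifting the contour. This shows that $\nabla_y\log q=\zeta_*+O(1/\ell)$, and that the gradient in $x$ at fixed $y$ is $O((1+|y|^2/\ell)/n)$. The claim follows because $\kappa|y|\le|y|^2/\ell+\ell\kappa^2$.

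(c) We first show that, if $|\operatorname{Re}\zeta^0|\le C\rho/n$ and $|\operatorname{Im}\zeta^0|_\infty\le r_0/2$, then
$$\int_{[-w,w]^d}q\,e^{-y^\top\zeta^0}\,dy=e^{\Psi(\zeta^0)}+\text{negligible}. \tag{A.14}$$
Integrate first in $y$. In coordinate $j$, this applies to $e^\Psi$ the functional
$$\varphi\mapsto\frac1{2\pi\mathrm i}\int_{-\mathrm ir_0}^{\mathrm ir_0}\varphi(z)\,\frac{e^{w(z-\zeta_j^0)}-e^{-w(z-\zeta_j^0)}}{z-\zeta_j^0}\,dz.$$
Consider the rectangle $|\operatorname{Re}z|\le w/(2C_1\ell)$, $|\operatorname{Im}z|\le r_0$. Move the path to the right half of its boundary. Then move the term with the first exponential to the left half, collecting the residue $\varphi(\zeta_j^0)$.

The functional is thus evaluation at $\zeta_j^0$ plus integration against a measure on the boundary. This measure has density at most $C\sqrt n\,e^{-w|\operatorname{Re}z|}$ in modulus, since $w|\operatorname{Re}\zeta^0|=o(1)$ and $\zeta_j^0$ is at distance at least $c/\sqrt n$ from the boundary. On the boundary,
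$$\exp\{-w|\operatorname{Re}z|+C_1\ell(\operatorname{Re}z)^2-c_1\ell(\operatorname{Im}z)^2\}\le e^{-c\rho}.$$
Also $\ell|\operatorname{Re}\zeta^0|^2=o(1)$. Expand the product of the $d$ functionals and use the coordinatewise bound (A.13). Every term except $e^{\Psi(\zeta^0)}$ is negligible, which proves (A.14). Taking $\zeta^0=0$ gives the total mass.

Now put $\ell''=n(\tau''-\tau')$. Every $x'$ in the window is an admissible starting point for the second kernel. At frequency $\omega$, let $\lambda=a_{\tau''}^{-1}(\mathrm i\omega)$ and $\zeta^0=a_{\tau'}(\lambda)$. The integrand of the second kernel is $e^{-y^\top\zeta^0}$ times its value at the center $\bar x=x-R+\ell m$. That value has modulus at most one.

If $|\omega|\le\sqrt{\rho/\ell''}$, then $|\zeta^0-\mathrm i\omega|\le C\rho/n$ by (A.2), so (A.14) applies. Since $e^{\Psi(\zeta^0)}=M_\lambda(\xi)/M_\lambda([\tau',\bar x])$, integration over $x'$ produces the integrand of $q(\xi;\tau'',x'')$, up to a negligible error. For larger $|\omega|$, both integrands are at most $e^{-c_1\rho}$ by (A.13). ∎

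**Lemma A.2.** *Let $(\mathcal G_j)_{j=0}^{N+1}$ be a filtration with $\mathcal G_0$ trivial. Let $\pi_j$ be $\mathcal G_j$-measurable random probability measures on Polish spaces, and let $Q_j$ be nonrandom Markov kernels. Put $\epsilon_j=\mathbb E\|\mathbb E[\pi_{j+1}\mid\mathcal G_j]-\pi_jQ_j\|_{TV}$. On an extension of the probability space there are $X_0,\dots,X_{N+1}$ such that $X_j$ has law $\pi_j$ given $\mathcal G_j$, and the law of the whole sequence is within $\sum_j\epsilon_j$ of $\pi_0\otimes Q_0\otimes\dots\otimes Q_N$ in total variation.*

*Proof.* Put $\pi_j^+=\mathbb E[\pi_{j+1}\mid\mathcal G_j]$. Maximally couple the second coordinate of $\pi_j\otimes Q_j$ with $\pi_j^+$. This gives a $\mathcal G_j$-measurable law $\Lambda_j$ with marginals $\pi_j$ and $\pi_j^+$, within $\|\pi_j^+-\pi_jQ_j\|_{TV}$ of $\pi_j\otimes Q_j$.

Draw $X_{N+1}$ from $\pi_{N+1}$. Going backward, use fresh randomness to draw $X_j$ from the conditional law under $\Lambda_j$ of the first coordinate, given that the second is $X_{j+1}$. If $X_{j+1}$ has law $\pi_{j+1}$ given $\mathcal G_{j+1}$, it has law $\pi_j^+$ given $\mathcal G_j$. So $X_j$ has law $\pi_j$ given $\mathcal G_j$.

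Suppose that the law of $(X_{j+1},X_{j+2},\dots)$ given $\mathcal G_{j+1}$ is within expected distance $\sum_{i>j}\epsilon_i$ of $\pi_{j+1}\otimes Q_{j+1}\otimes\cdots$. Neither taking the expectation given $\mathcal G_j$ nor applying the backward kernel increases this distance. These two operations turn the comparison law into $\Lambda_j\otimes Q_{j+1}\otimes\cdots$. Replacing $\Lambda_j$ by $\pi_j\otimes Q_j$ costs $\epsilon_j$. Backward induction completes the proof. ∎

The next lemma uses the standard synchronous coupling of diffusions; see, for example, Huggins and Zou (2017).

**Lemma A.3.** *Let $U$ be smooth on $\mathbb R^d$ and constant outside a compact set. There is a pair $(V,\Gamma)$ such that $V$ has density proportional to $e^{-|v|^2/2+U(v)}$, $\Gamma$ is standard normal, $|V-\Gamma|\le\sup|\nabla U|$, and $\mathbb Ee^{s|V-\Gamma|}\le\mathbb Ee^{s|\nabla U(V)|}$ for all $s\ge0$.*

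*Proof.* Let $(V_u)_{u\in\mathbb R}$ be the stationary solution of $dV_u=(-V_u+\nabla U(V_u))\,du+\sqrt2\,dB_u$. Its marginal has the stated density. The process
$$\Gamma_u=V_u-\int_0^\infty e^{-r}\nabla U(V_{u-r})\,dr$$
is a stationary solution of $d\Gamma_u=-\Gamma_u\,du+\sqrt2\,dB_u$, so it is standard normal. Take $(V_0,\Gamma_0)$, and apply Jensen's inequality and stationarity. ∎

## B Lower bounds, proofs

We use the following maximal inequality. For a Poisson process of total intensity $\Lambda\ge1$ and a uniformly bounded VC class of functions, the expected supremum of the centered sums is at most $C\sqrt\Lambda$. It follows from van der Vaart and Wellner (1996, Theorem 2.14.1) by conditioning on the number of points.

The first lemma is an argument of the type of Erdős and Rényi (1970).

**Lemma B.1.** *Under the conditions of Theorem 3, let $M$ be a sufficiently large constant. Put $\ell=M\log n$ and $\Delta=(\sqrt{2M}+\frac12)\log n$. With probability tending to one, there is an interval $[\tau_a,\tau_b]\subset\mathcal T$ of length $\ell/n$ over which $nG(\tau)(\hat\theta(\tau)-\theta_0(\tau))$ changes by $\Delta\mu+o(\log n)$.*

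*Proof.* **Step 1 (a sparse slab occurs).** Use the sweep of Appendix A, with $K$ large relative to $M$. Consider a step with $\tau_i,\tau_{i+1}\in\mathcal T$ at which the sweep does not stop. Put $\tau_a=\tau_i+L/(2n)$, $\tau_b=\tau_a+\ell/n$, and
$$\theta_a=\theta_0(\tau_i)+\frac{J(\tau_i)x_i}n+\frac L{2n}\dot\theta_0(\tau_i),\qquad\theta_b=\theta_a+\frac{\ell+\Delta}n\dot\theta_0(\tau_i).$$
As in (A.3), $A_i\subset\{Y\le W^\top\theta\}\subset A_{i+1}$ on the ball $n|\theta-\theta_a|\le cL$, where $c$ does not depend on $K$. For large $K$, the ball contains $\theta_b$.

Let $\mathcal S=\{W^\top\theta_a<Y\le W^\top\theta_b\}$. By (2), $n\mathbb EZ1_{\mathcal S}=(\ell+\Delta)\mu+o(1)$. Let $\Lambda$ be the intensity $nP$ on $A_{i+1}\setminus A_i$, multiplied by $\ell/(\ell+\Delta)$ on $\mathcal S$. Let $\mathcal V_i$ be the event that, for every $\theta$, the sum of $Z1\{Y\le W^\top\theta\}$ over the observations in $A_{i+1}\setminus A_i$ is within $(\log n)^{2/3}$ of its $\Lambda$-integral.

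Under intensity $\Lambda$, the maximal inequality shows that $\mathcal V_i$ has probability $1-o(1)$. On $\mathcal V_i$, the slab holds $\ell+o(\log n)$ points. The likelihood ratio of the true intensity to $\Lambda$ is then
$$\exp\{-\Delta+\ell\log(1+\Delta/\ell)+o(\log n)\}=n^{-\iota+o(1)},\qquad\iota=1-\frac1{3\sqrt{2M}}+O(1/M)<1.$$
So $\mathcal V_i$ has conditional probability at least $n^{-\iota+o(1)}$. By (A.4), $|R_i|\le(\log n)^{2/3}$ with probability $1-o(1)$ given the preceding step.

There are at least $cn/L$ disjoint pairs of consecutive steps. Hence, outside a negligible event, some $i$ has both $|R_i|\le(\log n)^{2/3}$ and $\mathcal V_i$. By (A.7), the same is true for the original sample with probability tending to one.

**Step 2 (the estimator crosses the slab).** By Step 7 of Appendix A, $|x_i|^2/n=O_p(1)$ uniformly over these steps. Also $|\varepsilon_T|=O_p(\sqrt L)$. Put $\Upsilon(\theta)=n\mathbb E[Z1_{\mathcal S}1\{Y\le W^\top\theta\}]$. For the step just found, add the sum over $A_{i+1}\setminus A_i$ to $S_i=\tau_iT+R_i$, and use $n\mathbb EZ1_{A_i}=n\tau_i\mu+x_i$. This gives, uniformly for $\theta$ in the ball and $\tau\in[\tau_a,\tau_b]$,
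$$F_\tau(\theta)=nG(\tau_i)(\theta-\theta_a)-n(\tau-\tau_a)\mu-\frac\Delta{\ell+\Delta}\Upsilon(\theta)+o(\log n). \tag{B.1}$$
The right side is $o(\log n)$ at $(\tau_a,\theta_a)$ and at $(\tau_b,\theta_b)$. By (6), (8) and (9), $\hat\theta(\tau_a)$ and $\hat\theta(\tau_b)$ are within $C\log n/n$ of $\theta_a$ and $\theta_b$. This $C$ does not depend on $K$, so both estimates lie in the ball when $K$ is large.

The function $\Upsilon$ is $Cn$-Lipschitz, and $\Delta/(\ell+\Delta)$ is small for large $M$. The main term of (B.1) is therefore bi-Lipschitz in $n\theta$. By (9), $n|\hat\theta(\tau_a)-\theta_a|$ and $n|\hat\theta(\tau_b)-\theta_b|$ are $o(\log n)$. The claim now follows from $G\dot\theta_0=\mu$. ∎

The next lemma shows that every short stretch of quantile levels contains a point at which the sampling noise imitates a prescribed linear drift.

**Lemma B.2.** *Suppose that Assumptions 1–3 hold. Fix $M\ge1$, and let $\epsilon>0$ be sufficiently small given $M$. With probability tending to one, the following holds for all $\tau_*\in\mathcal T$, $|\delta|\le n^{-2/5}$, and $p\in\mathbb R^d$, $a\in\mathbb R^k$ with $|p|,|a|\le M$. There is $\tau\in\mathcal T$ with $|\tau-\tau_*|\le n^{-1/2}$ such that, for $\theta=\theta_0(\tau)+\delta$ and $B=\mathbb E[f_{\tau_*}(p^\top Z)(a^\top W)ZW^\top]$,*
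$$\sup_{|v|\le M}\big|\nu_n(\theta+h_nv/n)-\nu_n(\theta)-\epsilon\sqrt{h_n\log n}\,Bv\big|\le2\sqrt{h_n}(\log n)^{1/4}.$$

*Proof.* By (5), it suffices to treat $(\tau_*,\delta,p,a)$ on grids of mesh $1/n$, with half the tolerance and $|\tau-\tau_*|\le n^{-1/2}/2$. Fix a grid point, and let the sample be Poisson with intensity $nP$.

The event for level $\tau$ depends only on the slab $|Y-W^\top\theta|\le CMh_n/n$. By Assumption 3.2, we can choose at least $n^{1/7}$ eligible levels with disjoint slabs. On one slab, multiply the intensity by
$$1+\epsilon\sqrt{\log n/h_n}\,(p^\top Z)(a^\top W).$$
Under this law, the increment of $\nu_n$ has mean $\epsilon\sqrt{h_n\log n}\,(Bv+O(n^{-2/5}))$. By the maximal inequality, its fluctuation is $O_p(\sqrt{h_n})$ uniformly in $v$. So the event has probability at least $1/2$.

Under the original intensity, the likelihood ratio has second moment at most $\exp(C_M\epsilon^2\log n)$. By Cauchy–Schwarz, the event has original probability at least $n^{-1/14}/4$ when $\epsilon$ is small. The slabs are independent, so all of them fail with probability at most $\exp(-n^{1/14}/4)$. Conditioning on a sample size of $n$ costs a factor $C\sqrt n$, and the union bound over the grids costs a polynomial factor. ∎

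**Lemma B.3.** *Under the conditions of Theorem 4, fix $e\in\mathbb R^k$ and $M\ge1$. There is $\epsilon_M>0$ such that the following holds on $\{\|\mathbb B\|\le M\}$, outside an event of vanishing probability. For every $\tau_*\in\mathcal T$ and each sign, there is $\tau\in\mathcal T$ with $|\tau-\tau_*|\le n^{-1/2}$ and*
$$\sqrt n\,e^\top(\hat\theta(\tau)-\tilde\theta(\tau))=r_n^{1/3}\{\pm\epsilon_MD(\tau_*,p(\tau_*),e)+o(1)\},$$
*where the $o(1)$ term is uniform in $\tau_*$.*

*Proof.* By Theorem 4(i), $\hat v(\tau)=n(\hat\theta(\tau)-\tilde\theta(\tau))/h_n$ is bounded by a constant $M'$. Evaluate $G$ at $\tau_*$, and take
$$\delta=\tilde\theta(\tau_*)-\theta_0(\tau_*),\qquad p=p(\tau_*),\qquad a=\mp(G^\top\Omega G)^{-1}e.$$
Enlarge $M'$ so that it bounds $|p|$ and $|a|$. Apply Lemma B.2 with $M'$ and a small $\epsilon=\epsilon_M$, and let $\tau$ be the resulting level.

By the Brownian modulus of continuity, $n|\tilde\theta(\tau)-\theta_0(\tau)-\delta|=O(n^{1/4}\sqrt{\log n})=o(h_n)$. By (5), we may therefore recenter the conclusion of Lemma B.2 at $\tilde\theta(\tau)$. Uniformly for $|v|\le M'$,
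$$F_\tau(\tilde\theta(\tau)+h_nv/n)=\tilde F+h_nG(\tau)v+\sqrt{h_n\log n}\,(\epsilon Bv+o(1)),\qquad\tilde F=F_\tau(\tilde\theta(\tau)).$$
We have $\hat\Omega\tilde F/\sqrt n=p+o(1)$ by (3), and $\sqrt{nh_n\log n}=h_n^2$. Together with (11), this shows that the criterion $F_\tau^\top\hat\Omega F_\tau$ at this point, minus its value at $\tilde\theta(\tau)$, equals
$$h_n^2\{v^\top G^\top\Omega Gv+2\epsilon\,p^\top Bv+o(1)\}.$$
For small $\epsilon$, the minimizer of this strictly convex quadratic lies in the ball $|v|\le M'$. Since $\hat v(\tau)$ minimizes the criterion over that ball,
$$\hat v(\tau)=-\epsilon(G^\top\Omega G)^{-1}B^\top p+o(1).$$
By the choice of $a$, this gives $e^\top\hat v(\tau)=\pm\epsilon D(\tau_*,p,e)+o(1)$. ∎
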